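# Divide-and-Conquer Learning of Optimal Transport Maps: The Sharp Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large optimal transport problems are often solved on small batches whose solutions are then averaged. We determine how small the batches can be. Suppose that each of $m$ machines holds $n$ samples from two densities of Hölder smoothness $\alpha-1>0$ on the torus of dimension $d\ge3$, and let $N=mn$. We prove that an average of local estimators can attain the minimax rate $N^{-2\alpha/(2\alpha-2+d)}$ for the transport map if and only if $m=O(n^{\alpha-1})$. The critical batch size is therefore $N^{1/\alpha}$ in every such dimension. The lower bound holds for arbitrary local estimators, and the upper bound is attained by a multiscale bias correction. In contrast, averages of bounded local maps, which include the usual mini-batch methods, need batches of size $N^{1-O(1/d)}$. When the target is known to be uniform, the limit rises to $m=O(n^{2\alpha-2})$. In that case we find the optimal risk up to constants for every polynomial number of machines, and it has infinitely many phases.

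**Keywords:** optimal transport, learning theory, divide and conquer, mini-batch, minimax rate, bias correction, Monge–Ampère equation

## 1 Introduction

Posed by Monge in 1781, optimal transport has become a common tool in generative modeling, domain adaptation and multivariate statistics. In these applications the distributions are known only through samples, and the transport map has to be learned. In this paper we consider two positive densities $p,q$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The optimal map from $p$ to $q$ for the quadratic cost is $T=\nabla\varphi$, where $\varphi$ is convex, $\varphi(x)-|x|^2/2$ is periodic, and
$$q(\nabla\varphi)\det\nabla^2\varphi=p. \tag{1}$$
The data $D=\{(X_i,Y_i)\}_{i=1}^N$ are independent draws from $p\otimes q$. An estimator $\hat T$ is assessed by the risk $\mathbb E\|\hat T-T\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mathbb T^d)$.

The single-machine problem is well understood. Hütter and Rigollet [10] identified the minimax rate $N^{-2\alpha/(2\alpha-2+d)}$ for maps of smoothness $\alpha$, up to logarithms. Manole et al. [16] attained this rate on the torus with plug-in estimators. Entropic estimators are analyzed in [18], [20].

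For large samples, one often solves small transport problems and averages the results, explicitly [6] or through a regression step [19]. Much less is known about this practice. Boïté, Delon and Nadjahi [2] list the size of the mini-batch bias among the open questions, and they obtain rates for finitely supported targets; see also [11]. In kernel regression, the corresponding question is how many machines can be used before averaging loses the optimal rate, and it has been studied in detail [13], [14], [22]. To our knowledge, the limit on the number of machines for transport maps has not been determined.

Our aim is to find this limit. We divide $D$ into disjoint batches $D_1,\dots,D_m$ of size $n$. The $i$-th machine computes an estimator $\hat T_i$ from $D_i$, and the global estimator is
$$\bar T=\frac1m\sum_{i=1}^m\hat T_i. \tag{2}$$
We allow any local estimators, so that the answer describes averaging itself rather than a particular solver.

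Our contributions are as follows. For every $\alpha>1$, we construct local estimators for which (2) has the single-machine rate at sample size $\min\{N,n^\alpha\}$, with no logarithmic loss. We prove that no local estimators retain the rate at sample size $N$ when $N/n^\alpha\to\infty$. We also show that in high dimension the limit cannot be reached by averaging maps with bounded displacement. Finally, we solve the problem for a known uniform target, where the answer is different.

## 2 Main results and discussions

Fix $d\ge3$, $\alpha>1$ and $M\ge2$, and write
$$s=\alpha-1,\qquad \gamma=2\alpha-2+d=2s+d.$$
Let $\mathcal P$ be the class of pairs $\theta=(p,q)$ of probability densities with
$$p,q\ge 1/M,\qquad \|p\|_{C^s},\ \|q\|_{C^s}\le M. \tag{3}$$
This is the type of condition used in [16]. For non-integer $\alpha$ it implies $T\in C^\alpha$. We write $T=\mathbf T(\theta)$ and define
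$$\mathcal R(m,n)=\inf_{\hat T_1,\dots,\hat T_m}\ \sup_{\theta\in\mathcal P}\ \mathbb E\|\bar T-\mathbf T(\theta)\|^2 .$$
The infimum is over all measurable local rules with values in $\mathrm{id}+L^2(\mathbb T^d;\mathbb R^d)$. The rules may differ between machines, use independent random seeds, and depend on $m,n,\alpha,M$.

Unless stated otherwise, constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d,\alpha,M$. We write $\|\cdot\|_\sigma$ for the $L^\sigma$ norm. For a function $f$ of mean zero we put
$$[f]_\sigma=\|\nabla\Delta^{-1}f\|_\sigma .$$
Operators act on pairs componentwise, and the norm of a pair is the sum of the two norms.

### 2.1 Bias-corrected divide-and-conquer algorithm

Let $\beta=\min\{s,1\}/2$, and let $M_1$ bound the $C^\beta$ norms of the densities in (3). Let $\mathcal A$ be the convex set of pairs of probability densities that are at least $1/(2M)$ and have $C^\beta$ norm at most $M_1+1$. Let $\mathcal A_\lambda$ consist of the members of $\mathcal A$ that are trigonometric polynomials of degree at most $2\lambda$.

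Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals one for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. Denote by $P_\lambda$ the Fourier multiplier $\chi(\xi/\lambda)$, $\xi\in\mathbb Z^d$. We use the resolutions
$$\lambda_j=2^jn^{1/\gamma},\qquad j=0,1,2,\dots$$

The algorithm has two integer parameters, an order $k$ and a level $L$. Each machine forms $k+1$ disjoint blocks of size $n'=\lfloor n/(k+1)\rfloor$, with pairs of empirical measures $\theta^{(0)},\dots,\theta^{(k)}$. Its pilot estimate is $\hat\theta=P_{\lambda_0}\theta^{(0)}$ if this pair lies in $\mathcal A$, and $\hat\theta=(1,1)$ otherwise. From block $i\ge1$ it computes
$$\hat e^{(i)}_0=P_{\lambda_0}\theta^{(i)}-\hat\theta,\qquad \hat e^{(i)}_j=(P_{\lambda_j}-P_{\lambda_{j-1}})\theta^{(i)}\quad(j\ge1).$$
For $\mathbf j=(j_1,\dots,j_r)\in\mathbb N_0^r$, write $|\mathbf j|=\sum_i j_i$ and $j_*=\max_i j_i$. The local estimator is
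$$\hat T=\mathbf T(\hat\theta)+\sum_{r=1}^k\frac1{r!}\sum_{\mathbf j\in\mathbb N_0^r,\ |\mathbf j|\le L}U_{\mathbf j},\qquad U_{\mathbf j}=\mathbf T^{(r)}(\hat\theta)\big[\hat e^{(1)}_{j_1},\dots,\hat e^{(r)}_{j_r}\big]. \tag{4}$$
Here $\mathbf T^{(r)}$ is the $r$-th derivative of $\mathbf T$. Section 3 shows that it exists in these directions and is obtained by solving linear elliptic equations. If $n$ is below a sufficiently large constant $n_0$, the machine returns the identity.

**Theorem 1.** *Let $k=\lfloor\alpha\rfloor+1$, and let $L$ be the largest integer with $\lambda_L^\gamma\le\min\{N,n^\alpha\}$. For all $m,n\ge1$, the average of the estimators (4) satisfies*
$$\sup_{\theta\in\mathcal P}\mathbb E\|\bar T-T\|^2\le C\min\{N,n^\alpha\}^{-2\alpha/\gamma}.$$

The order $k$ is a constant, and the rate keeps improving with $\alpha$. As in divide-and-conquer regression [22], the finest local resolution is chosen for the global estimator. Each local estimator may be very noisy.

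### 2.2 Limits of averaging

Our next result applies to every choice of local rules.

**Theorem 2.** *For all $m,n\ge1$,*
$$\mathcal R(m,n)\ge c\,\frac{\min\{N,n^\alpha\}^{-2\alpha/\gamma}}{\big(1+\log_+(N/n^\alpha)\big)^{2\alpha}} .$$
*The bound remains true when the source $p$ is known to be uniform.*

The two theorems match up to constants when $N=O(n^\alpha)$. Beyond that range they differ by the displayed logarithm, which we do not remove. This gap does not affect the threshold.

**Corollary 1.** *Along any sequence of pairs $(m,n)$, we have $\mathcal R(m,n)=O(N^{-2\alpha/\gamma})$ if and only if $m=O(n^{\alpha-1})$.*

The following corollary explains why the local estimators have to be noisy.

**Corollary 2.** *Suppose that $\mathbb E\|\hat T_i-\mathbb E\hat T_i\|^2\le V_0$ for all $i$ and all $\theta\in\mathcal P$, where $V_0\ge n^{-2\alpha/\gamma}$. Then for every $m$,*
$$\sup_{\theta\in\mathcal P}\mathbb E\|\bar T-T\|^2\ge c\,(nV_0)^{-2\alpha/(d-2)}.$$

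Exact, entropic and plug-in transport maps on the torus all have bounded displacement, so one can take $V_0\asymp1$ for them. The table gives the batch size that the minimax rate requires.

| Local estimators | Batch size | $\alpha=2,\ d=30$ |
|---|---|---|
| Variance $O(n^{-2/d})$ | $n\gtrsim N^{d/\gamma}$ is necessary | $N^{15/16}$ |
| Bounded displacement | $n\gtrsim N^{(d-2)/\gamma}$ is necessary | $N^{7/8}$ |
| Unrestricted | $n\gtrsim N^{1/\alpha}$ is necessary and sufficient | $N^{1/2}$ |

### 2.3 Divide-and-conquer algorithm with a known target

A transport map from the data distribution to a uniform reference is a multivariate rank function [3]. Let $\mathcal R_1(m,n)$ be defined as $\mathcal R(m,n)$, with the supremum restricted to $q=1$. Put
$$\varepsilon_r(m,n)=(mn^r)^{-\frac{2(1+rs)}{r\gamma}},\qquad r=1,2,\dots$$

**Theorem 3.** *For every $r\ge1$ and all $m,n$, we have $\mathcal R_1(m,n)\ge c_r\,\varepsilon_r(m,n)$. For every $A>0$, if $n\ge2$ and $m\le n^A$, then*
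$$\mathcal R_1(m,n)\asymp\max_{r\ge1}\varepsilon_r(m,n),$$
*with constants that also depend on $A$. The maximum is attained at $r$ when $n^{r(r-1)s}\le m\le n^{r(r+1)s}$.*

We have $\varepsilon_1=N^{-2\alpha/\gamma}$ and $\varepsilon_2/\varepsilon_1=(m/n^{2s})^{1/\gamma}$. Hence the minimax rate is retained exactly when $m=O(n^{2\alpha-2})$. A rank function and its inverse have the same single-machine rate, but their critical batch sizes are $N^{1/(2\alpha-1)}$ and $N^{1/\alpha}$.

### 2.4 Some further remarks

#### 2.4.1 Remarks on the threshold

One batch locates $T$ to accuracy about $n^{-\alpha/\gamma}$. A feature of $q$ at a point $y$ and scale $\ell$ changes $T$ by about $\ell^\alpha$, and the change occurs near $T^{-1}(y)$. If $\ell\ll n^{-\alpha/\gamma}$, the machines disagree about this position, and averaging erases the feature. The full sample resolves the scale $N^{-1/\gamma}$, and the two scales meet at $N=n^\alpha$. Section 5 makes this explanation rigorous.

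#### 2.4.2 Remarks on related techniques

Bias correction by Taylor expansion and sample splitting is an established method in functional estimation [12], [21]. Truncating products of resolutions appears in higher-order influence functions [21] and in multi-index Monte Carlo [9]. The first-order linearization of (1) is used in [15], [17]. Our lower bounds build on change-of-measure inequalities for bias and variance [5] and on Bhattacharyya's higher-order information bounds [1]. The additional ingredients here are the derivative estimates of Proposition 1 and the dimension argument of Proposition 3.

#### 2.4.3 Remarks on the model

The results concern the statistical limits of (2), and we make no claim about running time. They do not restrict a central processor that collects density estimates and solves a new transport problem. Domains with boundary and adaptation to unknown $\alpha$ are not treated.

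## 3 Preliminary results

We use three standard facts.

**(F1) Regularity of periodic transport** ([4], based on Caffarelli's theory; see also [16]). For $\theta\in\mathcal A$, the optimal map is the unique map $\nabla\varphi$ of the form described in (1). Its derivative $H=\nabla^2\varphi$ satisfies $\|H\|_{C^\beta}\le C$ and $H\succeq cI$, uniformly over $\mathcal A$. It is smooth when the densities are smooth.

**(F2) Elliptic estimates** ([7, Chapter 7], [8, Chapters 6 and 9]). Let $K$ be a symmetric, uniformly elliptic matrix field with bounded $C^\beta$ norm. For smooth periodic $u$ and $2\le\sigma<\infty$:

- If $\operatorname{div}(K\nabla u)=\operatorname{div}W$, then $\|\nabla u\|_\sigma\le C_\sigma\|W\|_\sigma$.
- If $\operatorname{tr}(K\nabla^2u)=w$, then $\|\nabla^2u\|_{C^\beta}\le C(\|w\|_{C^\beta}+\|u\|_\infty)$ and $\|\nabla^2u\|_\sigma\le C_\sigma(\|w\|_\sigma+\|u\|_\sigma)$.

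**(F3) Trigonometric approximation.** On trigonometric polynomials of degree at most $2\lambda$, differentiation has norm $O(\lambda)$ in $L^\sigma$ and in $C^\beta$. If $\|f\|_{C^s}\le M$, then
$$\|f-P_\lambda f\|_{C^\beta}\lesssim\lambda^{\beta-s},\qquad [(P_{2\lambda}-P_\lambda)f]_\infty\lesssim\lambda^{-\alpha}.$$

### 3.1 Derivatives of the transport map

**Proposition 1.** *Let $\lambda\ge1$ and $\theta\in\mathcal A_\lambda$. Let $f_1,\dots,f_r$ be pairs of mean-zero trigonometric polynomials of degree at most $2\lambda$. Then $t\mapsto\mathbf T(\theta+\sum_it_if_i)$ is smooth near zero, and*
$$\big\|\mathbf T^{(r)}(\theta)[f_1,\dots,f_r]\big\|\le C_r\,\lambda^{r-1}\prod_{i=1}^r[f_i]_{2r}. \tag{5}$$
*If $q=1$ and the $f_i$ perturb only $p$, then also*
$$\big\|\mathbf T^{(r)}(\theta)[f_1,\dots,f_r]\big\|\le C_r\,[f_1]_{2r}\prod_{i=2}^r\|f_i\|_{2r}. \tag{6}$$

*Proof.* **Step 1: spatial derivatives.** We claim that
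$$\|\nabla^aH\|_{C^\beta}\le C_a\lambda^a,\qquad a\ge0. \tag{7}$$
The case $a=0$ is (F1). For $a\ge1$, let $u$ be a partial derivative of order $a$ of $\varphi-|x|^2/2$. Differentiating $\log\det H=\log p-\log q(T)$ gives $\operatorname{tr}(H^{-1}\nabla^2u)=w$, where $w$ is a sum of products. The factors are $H^{-1}$, $1/p$, $1/q(T)$, $\nabla^bp$, $(\nabla^bq)(T)$, and $\nabla^bH$ with $b<a$. In each product the orders $b$ add up to $a$. By (F3) and induction, $\|w\|_{C^\beta}+\|u\|_\infty\le C_a\lambda^a$. Then (F2) gives (7).

**Step 2: the linearized equation.** The cofactor matrix of a Hessian is symmetric and has divergence-free rows. Hence, for any smooth vector field $G$,
$$(\operatorname{div}G)(T)\det H=\operatorname{div}\big(\operatorname{cof}(H)\,G(T)\big).$$
For the same reason, the derivative of the left side of (1) with respect to $\varphi$ is
$$u\mapsto\operatorname{div}(K\nabla u),\qquad K=q(T)\operatorname{cof}H=pH^{-1}.$$
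For every $a$, this operator is an isomorphism from the mean-zero functions in $C^{a+2,\beta}$ to those in $C^{a,\beta}$. Both sides of (1) have integral one. The implicit function theorem and uniqueness therefore show that $T_t=\nabla\varphi_t=\mathbf T(\theta+\sum_it_if_i)$ is smooth in $t$.

Write $\nabla\Delta^{-1}f_i=(F_i,G_i)$. Differentiating (1) in $t_i$ gives
$$\operatorname{div}(K_t\,\partial_{t_i}T_t)=\operatorname{div}\big(F_i-\operatorname{cof}(\nabla T_t)\,G_i(T_t)\big),\qquad K_t=p_t(\nabla T_t)^{-1}.$$
For $I\subset\{1,\dots,r\}$, let $\partial_I$ be the mixed derivative in $(t_i)_{i\in I}$ at zero, and put $T_I=\partial_IT_t$. For nonempty $I$, this is the gradient of a periodic function. Choose $i\in I$ and put $I'=I\setminus\{i\}$. Then
$$\operatorname{div}(KT_I)=\operatorname{div}W_I, \tag{8}$$
where
$$W_I=\partial_{I'}\big(F_i-\operatorname{cof}(\nabla T_t)G_i(T_t)\big)-\sum_{\emptyset\ne I''\subset I'}(\partial_{I''}K_t)\,T_{I\setminus I''}.$$

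**Step 3: proof of (5).** By homogeneity, assume that $[f_i]_{2r}=1/\lambda$ for all $i$. For $0\le h\le r$, say that $w$ has *type $h$* if
$$\|\nabla^aw\|_{2r/h}\le C_{a,r}\lambda^a\qquad\text{for all }a\ge0,$$
with the supremum norm when $h=0$. By the Leibniz rule and Hölder's inequality, types add under multiplication.

By (7) and (F3), the functions $p,H,H^{-1},K$ have type 0. The functions $\lambda F_i$, $f_i$ and $\lambda^{1-b}(\nabla^bG_i)(T)$ have type 1. For the last of these we use the chain rule and the fact that $T$ is a diffeomorphism of the torus with Jacobian bounded below.

We show by induction on $|I|$ that $\lambda T_I$ has type $|I|$. This implies that $\nabla T_I$ has type $|I|$ as well.

For $I''\subset I'$, the induction hypothesis shows that $\partial_{I''}K_t$ and $\partial_{I''}\operatorname{cof}(\nabla T_t)$ have type $|I''|$. Moreover, $\lambda\,\partial_{I''}(G_i(T_t))$ is the sum, over partitions $I_1,\dots,I_b$ of $I''$, of
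$$\lambda^{1-b}(\nabla^bG_i)(T)\,[\lambda T_{I_1},\dots,\lambda T_{I_b}].$$
It therefore has type $1+|I''|$. It follows that $\lambda W_I$ has type $|I|$.

Applying (F2) to (8) gives $\|\lambda T_I\|_{2r/|I|}\le C_r$. Next apply a spatial derivative of order $a$ to (8), and move the terms containing derivatives of $K$ to the right side. Since $K$ has type 0, (F2) and induction on $a$ give the bound $C_{a,r}\lambda^a$ for $\lambda\nabla^aT_I$. This completes the induction on $|I|$.

For $I=\{1,\dots,r\}$ we obtain $\|T_I\|\le C_r/\lambda$, which is (5).

**Step 4: proof of (6).** Now $K_t=\operatorname{cof}\nabla T_t$ and $G_i=0$. For nonempty $I\subset\{2,\dots,r\}$, differentiating $\det\nabla T_t=p_t$ gives
$$\operatorname{tr}(K\nabla T_I)=\operatorname{div}(KT_I)=w_I.$$
If $I=\{i\}$, then $w_I=f_i$. Otherwise $w_I$ is a sum of products of entries of $H$ and of $\nabla T_{I_1},\dots,\nabla T_{I_b}$, over partitions of $I$ into $b\ge2$ blocks.

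The two $L^\sigma$ estimates in (F2) and Poincaré's inequality give $\|\nabla T_I\|_\sigma\le C_\sigma\|w_I\|_\sigma$. By induction,
$$\|\nabla T_I\|_{2r/|I|}+\|\partial_IK_t\|_{2r/|I|}\le C_r\prod_{i\in I}\|f_i\|_{2r}.$$
A second induction, using (8) with $i=1$, gives
$$\|T_{\{1\}\cup I}\|_{2r/(1+|I|)}\le C_r[f_1]_{2r}\prod_{i\in I}\|f_i\|_{2r}.$$
Taking $I=\{2,\dots,r\}$ proves (6). ∎

### 3.2 Empirical increments and basic lemmas

Fix $\theta\in\mathcal P$ and $n\ge n_0$. In this subsection, constants may also depend on $k$. Put
$$\theta_{-1}=\hat\theta,\qquad\theta_j=P_{\lambda_j}\theta,\qquad e_j=\theta_j-\theta_{j-1}\quad(j\ge0).$$
By (F3), $\theta_j\in\mathcal A_{\lambda_j}$ when $n_0$ is large enough. Let $\mathbb E_0$ denote expectation conditional on block 0, so that $\mathbb E_0\hat e^{(i)}_j=e_j$.

**Lemma 1.** *The variable $Z=1+\lambda_0^\alpha[e_0]_{2k+2}$ satisfies $\mathbb EZ^a\le C_a$ for all $a\ge1$. Moreover, for $j\ge0$,*
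$$[e_j]_{2k+2}\lesssim Z\lambda_j^{-\alpha},\qquad\|T-\mathbf T(\theta_j)\|\lesssim\lambda_j^{-\alpha},\qquad\|T-\mathbf T(\hat\theta)\|\lesssim Z\lambda_0^{-\alpha}.$$

*Proof.* Let $\zeta=P_{\lambda_0}(\theta^{(0)}-\theta)$. At each point, $\zeta$ is an average of $n'$ independent centered variables whose sizes and variances are $O(\lambda_0^d)$.

By (F3), $\|\zeta\|_{C^\beta}\lesssim\lambda_0^\beta\|\zeta\|_\infty$. Thus the pilot is accepted if $\|\zeta\|_\infty\le c\lambda_0^{-\beta}$. Also by (F3), $\|\zeta\|_\infty$ is at most twice the corresponding maximum over a grid of $O(\lambda_0^d)$ points. Since $n=\lambda_0^{2s+d}$, Bernstein's inequality bounds the probability of rejection by
$$C\lambda_0^d\exp\big(-c\lambda_0^{2(s-\beta)}\big).$$
On that event $[e_0]_{2k+2}\lesssim1$, so its contribution to each moment of $Z$ is bounded.

On acceptance, $e_0=-\zeta$. The summands of $\nabla\Delta^{-1}\zeta(x)$ have size $O(\lambda_0^{d-1})$ and variance at most
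$$C\sum_{0<|\xi|\le2\lambda_0}|\xi|^{-2}\lesssim\lambda_0^{d-2}.$$
Bernstein's inequality therefore gives
$$\big(\mathbb E|\nabla\Delta^{-1}\zeta(x)|^a\big)^{1/a}\le C_a\Big(\sqrt{\lambda_0^{d-2}/n}+\lambda_0^{d-1}/n\Big)\le 2C_a\lambda_0^{-\alpha}.$$
Integrating in $x$ with $a\ge2k+2$ proves the moment bound.

The bound on $e_j$ follows from the definition of $Z$ and (F3). By (5) with $r=1$,
$$\|\mathbf T(\theta_j)-\mathbf T(\theta_{j-1})\|\lesssim[e_j]_2.$$
Finally, $\mathbf T(\theta_j)\to T$ by (F1), the Arzelà–Ascoli theorem and uniqueness. Summing the increments proves the last two bounds. ∎

For $\mathbf j\in\mathbb N_0^r$, define $w_{\mathbf j}=\lambda_{j_*}^{r-1}$. When the target is known to be uniform, we set the second component of the pilot to 1 and those of all increments to 0. In that case we define instead $w_{\mathbf j}=\lambda_{j_*}^{-1}\prod_i\lambda_{j_i}$.

**Lemma 2.** *In either case, for $1\le r\le k$ and $\mathbf j\in\mathbb N_0^r$,*
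$$\|\mathbb E_0U_{\mathbf j}\|\lesssim Z^rw_{\mathbf j}\lambda_0^{-r\alpha}\,2^{-\alpha|\mathbf j|},\qquad\big(\mathbb E_0\|U_{\mathbf j}\|^2\big)^{1/2}\lesssim Z^rw_{\mathbf j}\lambda_0^{-r\alpha}\,2^{(d-2)|\mathbf j|/2}.$$

*Proof.* If $f_i$ has degree at most $2\lambda_{j_i}$, Proposition 1 gives
$$\|\mathbf T^{(r)}(\hat\theta)[f_1,\dots,f_r]\|\lesssim w_{\mathbf j}\prod_i[f_i]_{2r}. \tag{9}$$
For the uniform target, put the argument of highest level first in (6), and use $\|f_i\|_{2r}\lesssim\lambda_{j_i}[f_i]_{2r}$.

The blocks are independent, so $\mathbb E_0U_{\mathbf j}=\mathbf T^{(r)}(\hat\theta)[e_{j_1},\dots,e_{j_r}]$. The first bound follows from (9) and Lemma 1.

For the second bound we compare with Gaussian variables. Consider the space of pairs of mean-zero trigonometric polynomials of degree at most $2\lambda_j$, with its $L^2$ inner product. Since $p,q\le M$, the conditional covariance of $\hat e_j^{(i)}$ on this space is at most $(M/n')I$. Let $g_j^{(i)}$ be independent centered Gaussian vectors with covariance $(M/n')I$. For every linear map $\Lambda$ into a Hilbert space,
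$$\mathbb E_0\|\Lambda\hat e_j^{(i)}\|^2\le\mathbb E_0\|\Lambda(e_j+g_j^{(i)})\|^2.$$
The arguments of $U_{\mathbf j}$ are conditionally independent. We can therefore replace them, one at a time, by $e_{j_i}+g^{(i)}_{j_i}$ without decreasing the second moment.

At each point, $\nabla\Delta^{-1}g_j^{(i)}$ is Gaussian with variance at most
$$C\lambda_j^{d-2}/n=C\lambda_0^{-2\alpha}2^{(d-2)j}.$$
Hence $\mathbb E_0[e_j+g_j^{(i)}]_{2r}^2\lesssim Z^2\lambda_0^{-2\alpha}2^{(d-2)j}$. The claim follows from (9) and independence. ∎

## 4 Analysis of the bias-corrected algorithm

### 4.1 Error decomposition

The local estimators are independent copies of (4). Therefore
$$\mathbb E\|\bar T-T\|^2\le\big(\mathbb E\|T-\mathbb E_0\hat T\|\big)^2+\frac1m\mathbb E\|\hat T-T\|^2. \tag{10}$$
Denote the Taylor remainder at the pilot by
$$R(\vartheta)=\mathbf T(\vartheta)-\sum_{r=0}^k\frac1{r!}\mathbf T^{(r)}(\hat\theta)[\vartheta-\hat\theta,\dots,\vartheta-\hat\theta].$$
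Since $\theta_L-\hat\theta=e_0+\dots+e_L$, multilinearity gives
$$T-\mathbb E_0\hat T=\underbrace{T-\mathbf T(\theta_L)}_{S_1}+\underbrace{R(\theta_L)}_{S_2}+\underbrace{\sum_{r=2}^k\frac1{r!}\sum_{\mathbf j\in\{0,\dots,L\}^r,\ |\mathbf j|>L}\mathbb E_0U_{\mathbf j}}_{S_3}. \tag{11}$$
Lemma 1 gives $\|S_1\|\lesssim\lambda_L^{-\alpha}$. We estimate $S_2$ by adding one resolution at a time.

**Proposition 2.** *If $k>\alpha$ and $\lambda_L\le\lambda_0^\alpha$, then $\|S_2\|\lesssim Z^{k+1}\lambda_L^{-\alpha}$.*

*Proof.* Let $0\le j\le L$, and let $\vartheta$ lie on the segment from $\theta_{j-1}$ to $\theta_j$. Then $[\vartheta-\hat\theta]_{2k+2}\lesssim Z\lambda_0^{-\alpha}$, and the segment from $\hat\theta$ to $\vartheta$ lies in $\mathcal A_{\lambda_j}$.

The derivative $R'(\vartheta)[e_j]$ is the remainder of the degree $k-1$ Taylor expansion of $\mathbf T'(\cdot)[e_j]$ at $\hat\theta$. By (5) with $r=k+1$,
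$$\|R'(\vartheta)[e_j]\|\lesssim\lambda_j^k\,[e_j]_{2k+2}\,[\vartheta-\hat\theta]_{2k+2}^k\lesssim Z^{k+1}\lambda_j^{k-\alpha}\lambda_L^{-k}.$$
Integrate along each segment and use $R(\theta_{-1})=0$. Since $k>\alpha$,
$$\|R(\theta_L)\|\lesssim Z^{k+1}\lambda_L^{-k}\sum_{j=0}^L\lambda_j^{k-\alpha}\lesssim Z^{k+1}\lambda_L^{-\alpha}.\qquad∎$$

### 4.2 Deriving learning rates: proof of Theorem 1

For $n<n_0$ the claim holds because $T-\mathrm{id}$ is bounded. Let $n\ge n_0$. The choice of $L$ gives $\lambda_L\le\lambda_0^\alpha$. Hence, for $j_*\le L$,
$$w_{\mathbf j}\lambda_0^{-r\alpha}=\lambda_0^{-\alpha}(\lambda_{j_*}/\lambda_0^\alpha)^{r-1}\le\lambda_0^{-\alpha}\,2^{-(r-1)(L-j_*)}. \tag{12}$$

We also have
$$\sum_{\mathbf j\in\{0,\dots,L\}^r}2^{-(|\mathbf j|-L)_+}\,2^{-(L-j_*)}\le C_r. \tag{13}$$
To see this, put $a=L-j_*$ and $b=|\mathbf j|-j_*$. The summand is $2^{-\max\{a,b\}}$, and at most $r(b+1)^{r-1}$ indices correspond to each pair $(a,b)$.

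Lemma 2, (12) and (13) give $\|S_3\|\lesssim Z^k\lambda_L^{-\alpha}$. Together with Proposition 2 and Lemma 1, this yields
$$\mathbb E\|T-\mathbb E_0\hat T\|\lesssim\lambda_L^{-\alpha}.$$

For the second moment, apply Minkowski's inequality to (4). Lemmas 1 and 2 and (12) give
$$\big(\mathbb E_0\|\hat T-T\|^2\big)^{1/2}\lesssim Z^k\lambda_0^{-\alpha}\Big(1+\sum_{r=1}^k\sum_{|\mathbf j|\le L}2^{(d-2)|\mathbf j|/2}\,2^{-(r-1)(L-j_*)}\Big).$$
The bracket is $O(2^{(d-2)L/2})$. For $r=1$ the sum is geometric because $d\ge3$, and for $r\ge2$ we use (13). Thus $\mathbb E\|\hat T-T\|^2\lesssim\lambda_L^{d-2}/n$.

Substituting in (10) and using $\lambda_L^\gamma\le N$, we obtain
$$\mathbb E\|\bar T-T\|^2\lesssim\lambda_L^{-2\alpha}+\frac{\lambda_L^{d-2}}N\le2\lambda_L^{-2\alpha}.$$
Since $\lambda_L^\gamma\asymp\min\{N,n^\alpha\}$, Theorem 1 follows. ∎

## 5 Analysis of arbitrary averaging algorithms

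Given local rules, let $U$ be their average when all of them are applied to the same batch. We may assume that their second moments are finite. Then $\mathbb EU=\mathbb E\bar T$, and convexity gives
$$\mathbb E\|U-\mathbb EU\|^2\le\frac1m\sum_i\mathbb E\|\hat T_i-\mathbb E\hat T_i\|^2=m\,\mathbb E\|\bar T-\mathbb E\bar T\|^2.$$
Let $\mathsf B^2$ and $\mathsf V$ be the suprema of $\|\mathbb EU-T\|^2$ and $\mathbb E\|U-\mathbb EU\|^2$ over the class under consideration. Then
$$\sup\mathbb E\|\bar T-T\|^2\ge\tfrac12\big(\mathsf B^2+\mathsf V/m\big). \tag{14}$$

### 5.1 A bias–variance inequality

Call a number dyadic if it is an integer power of two. Let $\rho$ be the largest dyadic number not exceeding $n^{-1/\gamma}$.

**Proposition 3.** *There are constants $c_0,C>0$ with the following property. Let $J\ge0$ be an integer, and let $\ell\le\rho/4$ be dyadic with $4J\ell\le c_0\rho^\alpha$. Then every estimator $U$ based on one batch satisfies, on the subclass of $\mathcal P$ with $p=1$,*
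$$\ell^{2\alpha}\le C\big(\mathsf B^2+2^{-J}n\ell^\gamma\,\mathsf V\big).$$

*Proof.* **Step 1: a family with two scales.** Partition the torus into cubes $Q=y_Q+\rho[0,1)^d$, with cores $Q^\circ=y_Q+\rho[1/4,3/4)^d$. Partition the cores into cubes $B=y_B+\ell[0,1)^d$. There are $(2\ell)^{-d}$ small cubes in total.

Fix $g\in C_c^\infty((0,1)^d)$ with $g(y)=y_1$ on $[1/4,3/4]^d$, and let $\mathbf e$ be the first coordinate vector. The parameter $\omega$ consists of shifts $t_Q\in\mathcal T=\{0,\ell,\dots,2J\ell\}$ and signs $\tau_B\in\{-1,1\}$. Extending the bumps periodically, define
$$\psi_\omega(y)=\frac{|y|^2}2+\sum_Qt_Q\,\rho\,g\Big(\frac{y-y_Q}\rho\Big)+c_0\ell^{\alpha+1}\sum_B\tau_B\,g\Big(\frac{y-y_B}\ell\Big),\qquad q_\omega=\det\nabla^2\psi_\omega .$$

Within each sum the supports are disjoint, and $t_Q\le c_0\rho^\alpha$. Hence $\|\nabla^2\psi_\omega-I\|_{C^s}\lesssim c_0$. For a sufficiently small $c_0\le1/8$, the function $\psi_\omega$ is strongly convex and $(1,q_\omega)\in\mathcal P$. The optimal map from 1 to $q_\omega$ is $T_\omega=(\nabla\psi_\omega)^{-1}$.

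We give $\omega$ the uniform distribution and write $\mathbf E$ for expectation over $\omega$. For $B\subset Q^\circ$, define the tube
$$W_B=\bigcup_{t\in\mathcal T}(B+t\mathbf e)\subset Q.$$
For $t\in\mathcal T$, define two elements of $L^2(W_B;\mathbb R^d)$:
$$v_B(t)=\mathbf E[\tau_BT_\omega\mid t_Q=t],\qquad u_B(t)=\mathbf E[\tau_B\,\mathbb E_\omega U\mid t_Q=t].$$

**Step 2: the vectors $v_B(t)$ are orthogonal.** Fix all parameters except $\tau_B$. The maps $\nabla\psi_\omega$ for $\tau_B=-1,0,1$ are bijections of the torus that agree outside $B$. For $\tau_B=0$ the map translates $B$ by $t_Q\mathbf e$. Hence all three send $B$ onto $B+t_Q\mathbf e$, and their inverses agree outside this cube.

Thus $v_B(t)$ is supported in $B+t\mathbf e$. These cubes are disjoint for distinct $t\in\mathcal T$, so the vectors are orthogonal.

For $x\in y_B+t_Q\mathbf e+\ell[3/8,5/8]^d$, direct substitution gives
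$$T_\omega(x)=x-t_Q\mathbf e-c_0\tau_B\ell^\alpha\mathbf e.$$
Consequently $\|v_B(t)\|^2\ge c\,\ell^{2\alpha+d}$.

The squared norms of the projections of orthonormal vectors onto a subspace sum to at most its dimension. There are $2J+1$ vectors here. Hence every subspace $E$ of dimension at most $J$ satisfies
$$\frac1{2J+1}\sum_{t\in\mathcal T}\operatorname{dist}(v_B(t),E)^2\ge\frac c2\,\ell^{2\alpha+d}. \tag{15}$$

**Step 3: the vectors $u_B(t)$ are close to a small subspace.** Fix $\omega$. Let $q_{t,\tau}$ be obtained from $q_\omega$ by replacing $(t_Q,\tau_B)$ with $(t,\tau)$. It is a polynomial in $t$, so it is defined for complex $t$ and still has integral one. It follows that $u_B$ extends to a polynomial in $t$ with real coefficients in $L^2(W_B;\mathbb R^d)$.

The coarse bump has zero Hessian on $Q^\circ$. Therefore
$$q_{t,\tau_B}=q_\omega+a_t,\qquad q_{t,-\tau_B}=q_\omega+a_t+b,$$
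where $a_t$ is supported in $Q\setminus Q^\circ$, $b$ is supported in $B$, and both have integral zero. For complex $t$ with $|t|\le c_0\rho^\alpha$,
$$\kappa_a:=\int\frac{|a_t|^2}{q_\omega}\lesssim\rho^\gamma\le\frac1n,\qquad\kappa_b:=\int\frac{b^2}{q_\omega}\lesssim\ell^\gamma\le\frac1n.$$

Put $\mathcal L_{t,\tau}=\prod_{i=1}^nq_{t,\tau}(Y_i)/q_\omega(Y_i)$, which has mean one under $\mathbb E_\omega$. Since $a_t$ and $b$ have disjoint supports,
$$\mathbb E_\omega|\mathcal L_{t,1}-\mathcal L_{t,-1}|^2=(1+\kappa_a+\kappa_b)^n-(1+\kappa_a)^n\lesssim n\ell^\gamma.$$
Write $V_\omega(W)=\mathbb E_\omega\|U-\mathbb E_\omega U\|^2_{L^2(W)}$. Centering $U$ and applying the Cauchy–Schwarz inequality gives
$$\big\|\mathbb E_\omega[U(\mathcal L_{t,1}-\mathcal L_{t,-1})]\big\|^2_{L^2(W_B)}\lesssim n\ell^\gamma V_\omega(W_B).$$
The average over $\omega$ of the vector on the left is $2u_B(t)$. By Jensen's inequality,
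$$\sup_{|t|\le c_0\rho^\alpha}\|u_B(t)\|^2\lesssim n\ell^\gamma\,\mathbf EV_\omega(W_B).$$

Let $E_B$ be the span of the first $J$ Taylor coefficients of $u_B$ at zero, with $E_B=\{0\}$ if $J=0$. Every $t\in\mathcal T$ satisfies $|t|\le c_0\rho^\alpha/2$. Cauchy's estimates bound the remaining terms of the series, and give
$$\operatorname{dist}(u_B(t),E_B)^2\lesssim4^{-J}n\ell^\gamma\,\mathbf EV_\omega(W_B),\qquad t\in\mathcal T. \tag{16}$$

**Step 4: summation.** Combining (15) and (16), we obtain
$$\ell^{2\alpha+d}\lesssim\frac1{2J+1}\sum_{t\in\mathcal T}\|u_B(t)-v_B(t)\|^2+4^{-J}n\ell^\gamma\,\mathbf EV_\omega(W_B). \tag{17}$$
Conditional on $t_Q$, the signs $\tau_B$ are orthonormal. Bessel's inequality gives
$$\sum_{B\subset Q^\circ}\|u_B(t)-v_B(t)\|^2\le\mathbf E\big[\|\mathbb E_\omega U-T_\omega\|^2_{L^2(Q)}\mid t_Q=t\big].$$
Hence the first terms on the right of (17) sum over $B$ to at most $\mathsf B^2$.

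Each point lies in at most $2J+1$ tubes, so $\sum_BV_\omega(W_B)\le(2J+1)\mathsf V$. Summing (17) over all $B$ and using $(2J+1)4^{-J}\le2\cdot2^{-J}$ proves the proposition. ∎

### 5.2 Lower bounds: proof of Theorem 2

If $2^{-J}N\ell^\gamma\le1$, then (14) and Proposition 3 show that the worst-case risk is at least $c\,\ell^{2\alpha}$.

First take $J=0$, and let $\ell$ be one quarter of the largest dyadic number not exceeding $N^{-1/\gamma}$. This gives $\mathcal R(m,n)\gtrsim N^{-2\alpha/\gamma}$, which is the claim when $N\le n^\alpha$.

Now suppose that $x=N/n^\alpha>1$. Take $J=\lceil\log_2x\rceil$, and let $\ell$ be the largest dyadic number not exceeding $c_0\rho^\alpha/(4J)$. Then $\ell\le\rho/4$ and
$$2^{-J}N\ell^\gamma\le x^{-1}N\rho^{\alpha\gamma}\le1.$$
Therefore $\mathcal R(m,n)\gtrsim\ell^{2\alpha}\gtrsim n^{-2\alpha^2/\gamma}(1+\log x)^{-2\alpha}$. ∎

### 5.3 Proofs of Corollary 1 and Corollary 2

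*Proof of Corollary 1.* Put $x=\max\{1,m/n^{\alpha-1}\}$. Theorems 1 and 2 give
$$\frac{x^{2\alpha/\gamma}}{(1+\log x)^{2\alpha}}\lesssim N^{2\alpha/\gamma}\,\mathcal R(m,n)\lesssim x^{2\alpha/\gamma}.$$
The middle quantity is thus bounded exactly when $x$ is bounded. ∎

*Proof of Corollary 2.* By convexity, $\mathsf V\le V_0$. Choose a dyadic $\ell$ within a factor two of $c_1(nV_0)^{-1/(d-2)}$, where $c_1$ is a small constant. The condition $V_0\ge n^{-2\alpha/\gamma}$ ensures that $\ell\le\rho/4$. Proposition 3 with $J=0$ gives
$$\ell^{2\alpha}\le C\mathsf B^2+C\,nV_0\,\ell^{d-2}\,\ell^{2\alpha}.$$
For small $c_1$ the last term is at most $\ell^{2\alpha}/2$. Hence $\mathsf B^2\gtrsim\ell^{2\alpha}$, and (14) gives the claim. ∎

## 6 Analysis of the algorithm with a known target

We have
$$-\frac\gamma2\log\varepsilon_r=s\log m+\log n+\frac{\log m}r+rs\log n.$$
Thus $\varepsilon_r\ge\varepsilon_{r+1}$ exactly when $m\le n^{r(r+1)s}$. This identifies the maximizing index in Theorem 3, and shows that it is bounded in terms of $A$ and $s$ when $m\le n^A$.

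### 6.1 Proof of the upper bound in Theorem 3

We may assume that $n\ge n_0$, since otherwise $N$ is bounded. Use (4) with the target fixed at 1, as described before Lemma 2. Take $k=\lceil\alpha A/s\rceil$, and let $L$ be the largest integer with $\lambda_L^\gamma\le N$. Then $2^{L\gamma}\asymp m$, and
$$\varepsilon_r^{1/2}\asymp\lambda_0^{-1-rs}\,2^{-(s+1/r)L}.$$

In (11), we have $\|S_1\|\lesssim\lambda_L^{-\alpha}\asymp\varepsilon_1^{1/2}$. Lemma 1 and (F3) give $\|\theta_L-\hat\theta\|_{2k+2}\lesssim Z\lambda_0^{-s}$. By Taylor's theorem and (6),
$$\|S_2\|\lesssim Z^{k+1}\lambda_0^{-\alpha-ks}\le Z^{k+1}\varepsilon_1^{1/2}.$$

For the remaining terms, Lemma 2 reads
$$\|\mathbb E_0U_{\mathbf j}\|\lesssim Z^r\lambda_0^{-1-rs}\,2^{-s|\mathbf j|-j_*},\qquad\big(\mathbb E_0\|U_{\mathbf j}\|^2\big)^{1/2}\lesssim Z^r\lambda_0^{-1-rs}\,2^{d|\mathbf j|/2-j_*}.$$
If $|\mathbf j|=l$ and $j_*=l/r+a$, then every coordinate lies in $[l/r-(r-1)a,\ l/r+a]$. There are at most $(ra+1)^r$ such indices, so
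$$\sum_{|\mathbf j|=l}2^{-j_*}\le C_r2^{-l/r}.$$
Summing the resulting geometric series gives
$$\sum_{|\mathbf j|>L}\|\mathbb E_0U_{\mathbf j}\|\lesssim Z^r\varepsilon_r^{1/2},$$
and
$$\sum_{|\mathbf j|\le L}\big(\mathbb E_0\|U_{\mathbf j}\|^2\big)^{1/2}\lesssim Z^r\lambda_0^{-1-rs}\,2^{(d/2-1/r)L}\asymp Z^r(m\varepsilon_r)^{1/2}.$$
The pilot error is $O(Z\lambda_0^{-\alpha})$, which is $O(Z(m\varepsilon_1)^{1/2})$. By (10) and Lemma 1, the risk is at most $C\sum_{r\le k}\varepsilon_r$. ∎

### 6.2 Proof of the lower bound in Theorem 3

Fix $r$; constants in this proof may depend on it. Let $\ell$ be the largest dyadic number not exceeding $(mn^r)^{-1/(r\gamma)}$. Partition the torus into cubes $B$ of side $\ell$ with centers $x_B$.

Choose a smooth radial function $h$ with integral zero, compactly supported in $|z|<1/2$, and equal to one for $|z|\le1/4$. Let $\bar h(z)$ be its average over the centered ball of radius $|z|$. For $\tau_B\in\{0,\dots,r\}$ and $\eta=c_2\ell^s$, put
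$$p_\tau(x)=1+\eta\sum_B\tau_B\,h\Big(\frac{x-x_B}\ell\Big).$$
For small $c_2$, the pair $(p_\tau,1)$ belongs to $\mathcal P$. Its optimal map is
$$T_\tau(x)=x_B+(x-x_B)\Big(1+\eta\tau_B\,\bar h\Big(\frac{x-x_B}\ell\Big)\Big)^{1/d},\qquad x\in B.$$
Indeed, this map is radially increasing in each inscribed ball and equals the identity outside these balls. It is therefore the gradient of a convex function of the required periodic form. It sends each concentric ball to one whose volume equals its $p_\tau$-mass, so (1) holds.

Let $\delta_B^r$ denote the $r$-th finite difference over $\tau_B=0,\dots,r$, with the other coordinates fixed. Since $1/d$ is not an integer, no derivative of $u\mapsto(1+u)^{1/d}$ vanishes. Restricting to $|x-x_B|\le\ell/4$ gives
$$\|\delta_B^rT_\tau\|^2_{L^2(B)}\gtrsim\ell^{d+2+2rs}. \tag{18}$$

Fix a reference parameter $\tau$, and put $w=\eta\,h((\cdot-x_B)/\ell)/p_\tau$. Then $\mathbb E_\tau w(X)=0$ and $\kappa:=\mathbb E_\tau w(X)^2\lesssim\ell^\gamma\le1/n$. The likelihood ratio for replacing $\tau_B$ by $t$ is
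$$\prod_{i=1}^n\big(1+(t-\tau_B)w(X_i)\big)=\sum_{j=0}^n(t-\tau_B)^j\sum_{|I|=j}\ \prod_{i\in I}w(X_i).$$
The inner sums are orthogonal and have second moments $\binom nj\kappa^j$. The $r$-th difference in $t$ removes all terms with $j<r$. Its second moment is therefore at most
$$4^r\sum_{j\ge r}\frac{(r^2n\kappa)^j}{j!}\lesssim(n\ell^\gamma)^r\le\frac1m.$$
Centering $U$ and applying the Cauchy–Schwarz inequality gives
$$\|\delta_B^r\,\mathbb E_\tau U\|^2_{L^2(B)}\lesssim\frac1m\,\mathbb E_\tau\|U-\mathbb E_\tau U\|^2_{L^2(B)}.$$

Write $\delta_B^rT_\tau=\delta_B^r(T_\tau-\mathbb E_\tau U)+\delta_B^r\mathbb E_\tau U$ in (18). Averaging over uniform $\tau$ and summing over $B$ yields
$$\ell^{2+2rs}\lesssim\mathsf B^2+\mathsf V/m.$$
Since $\ell^{2+2rs}\asymp\varepsilon_r(m,n)$, inequality (14) completes the proof of Theorem 3. ∎
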